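# Feedback Graphs With Best-Action Queries: The Optimal Dependence on the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with a *feedback graph* when, in $k$ of the $T$ rounds, the learner may ask an oracle for the best arm of the round. Russo et al. (2024) proved that such *best-action queries* give regret of order $\min\{\sqrt T,T/k\}$ under full feedback, and they asked what happens with feedback graphs. Bacchiocchi et al. (2026) showed that the improvement is lost in adversarial bandits. We determine the minimax regret for every directed graph on $n$ arms, every horizon $T$, and every budget $k\le T/1600$. Our bounds match up to powers of $\log(nT)$, with no constants that depend on the graph. The full-feedback rate is attainable exactly when, in every pair of arms, one arm observes both. On the other graphs, the regret is governed by the weak domination number and by two further quantities: the *spread* of independent sets and a *packing* number. In particular, a sublinear number of queries can remove the dependence on the independence number. The upper bound is attained by a polynomial-time algorithm, and the lower bound already holds for stochastic losses.

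## 1 Introduction

*Feedback graphs* (Mannor and Shamir, 2011) describe sequential decision problems in which an action reveals the outcomes of some other actions. The learner selects one of $n$ arms in each of $T$ rounds and observes the losses of its out-neighbors in a directed graph. Full feedback and bandit feedback are two special cases. For long horizons, the optimal regret is $\widetilde\Theta(\sqrt{\alpha T})$ on strongly observable graphs, where $\alpha$ is the independence number. It is $\widetilde\Theta(\delta^{1/3}T^{2/3})$ on weakly observable graphs, where $\delta$ is the weak domination number (Alon et al., 2015).

Russo et al. (2024) introduced *best-action queries* to model scarce but reliable advice. In at most $k$ rounds, the learner is told which arm is best before it plays. Under full feedback, this lowers the regret to $\widetilde\Theta(\min\{\sqrt T,T/k\})$. Their Section 6 lists bandit feedback and feedback graphs among the cases left open.

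Bacchiocchi et al. (2026) settled the bandit case. A query earns the gap between the best arm of the round and the best fixed arm. Their key observation is that, for independent arms, this gap controls the variance that makes learning slow. For correlated arms the link breaks, and they prove a lower bound of $\Omega(\sqrt{T-k})$. This leaves the following question:

> *How much are $k$ best-action queries worth on a given feedback graph, and which properties of the graph decide it?*

We answer it for all graphs. If some arm is never observed, the regret is linear. If every pair of arms contains one that observes both, the regret is $\widetilde\Theta(\min\{\sqrt T,T/k\})$. On every other graph, up to logarithmic factors and a cap at $T$, the regret is

$$
\Phi:=\sqrt T+\max_{I}\min\Big\{\sqrt{|I|\,T},\ h(\sigma(I))\Big\}+h(\delta)+\beta^{1/3}T^{2/3},
\qquad
h(m):=\min\Big\{m^{1/3}T^{2/3},\ T\sqrt{m/k}\Big\}.
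\tag{1}
$$

Here $I$ ranges over the independent sets of arms with self-loops. The *spread* $\sigma(I)$ is the reciprocal of the largest fraction of $I$ that a single arm observes. The number $\beta$ counts weakly observable arms that have to be inspected one at a time. Section 2 gives the definitions, and Table 1 gives examples.

| Graph | No queries | $k$ queries |
|---|---|---|
| Complete (Russo et al., 2024) | $\sqrt T$ | $\min\{\sqrt T,T/k\}$ |
| Any tournament with self-loops, *e.g.*, one-sided feedback | $\sqrt T$ | $\min\{\sqrt T,T/k\}$ |
| Complete, minus both arcs between one pair | $\sqrt T$ | $\sqrt T$ |
| Bandit (for $n=2$, Bacchiocchi et al., 2026) | $\sqrt{nT}$ | $\sqrt{nT}$ |
| $m\le n/3$ equal disjoint undirected stars with self-loops | $\min\{\sqrt{nT},m^{1/3}T^{2/3}\}$ | $\min\{\sqrt{nT},m^{1/3}T^{2/3},T\sqrt{m/k}\}$ |
| $m\ge2$ blind arms, one monitor per arm | $m^{1/3}T^{2/3}$ | $m^{1/3}T^{2/3}$ |
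| $m\ge2$ blind arms, one monitor per pair | $m^{1/3}T^{2/3}$ | $\min\{m^{1/3}T^{2/3},T\sqrt{m/k}\}$ |

*Table 1: Minimax regret for $k\le T/1600$, capped at $T$ and up to powers of $\log(nT)$. A blind arm observes nothing. A monitor observes its blind arms and all the monitors.*

The size of the graph is an essential part of the answer. For any fixed star with at least two leaves, the regret grows as $\sqrt T$ with or without queries. Nevertheless, once $k\ge T/n$, queries replace $\sqrt{nT}$ by a rate that does not depend on $n$. The last two rows show that graphs with the same regret without queries can respond to queries very differently.

Our upper bound carries the variance argument of Bacchiocchi et al. (2026) over to adversarial losses. The gain from a query does not control the variance of a single loss, but it always controls the second moment of a *difference* of two near-optimal losses. Queries therefore pay for whatever the learner can measure by observing two arms in the same round. A covering argument identifies how much of the problem can be measured in this way. Our lower bound extends their correlated construction to show that the remaining part receives no help.

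### 1.1 Related Works

**Queries and probes.** Bhaskara et al. (2023) allow a comparison of a few arms in every round. Di Gregorio et al. (2026) study a sublinear number of noisy comparisons under full feedback, also through a cancellation of variance. Guan (2026) obtains optimal rates for bandits with probes in every round. He uses same-round contrasts for an upper bound and uninformative winner labels for a lower bound. These works do not treat general graphs. From Russo et al. (2024) we take the use of random query times and of losses measured from the minimum of the round.

**Feedback graphs.** Kocák and Carpentier (2023) characterize the regret without queries at all horizons for graphs with self-loops. Like them, we group arms by their gaps and cover each group partly from inside and partly from outside. Our Lemma 3.2 is a two-parameter version of a sampling lemma of Alon et al. (2015). First-order bounds for graphs (Lykouris et al., 2018; Lee et al., 2020; Zhang et al., 2026) scale with the total loss of the best arm. They do not yield our results, because a query recovers only the part of that loss that exceeds the minimum of the round.

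**Estimation techniques.** Gerchinovitz and Lattimore (2016) use noise shared by all arms to prove bandit lower bounds. Thune and Seldin (2018) remove such noise by estimating differences. Choosing the exploration and the estimator through a one-round minimax problem is due to Lattimore and Szepesvári (2020). We relax that problem to an affine one, which can be solved efficiently. Our optimistic treatment of low-weight arms resembles the freezing technique of Lykouris et al. (2018).

## 2 Feedback Graphs With Best-Action Queries

Let $G$ be a known directed graph on the arms $[n]$, with $n\ge2$ and self-loops allowed. We write $N(v)$ for the out-neighborhood of $v$, and we say that $v$ *sees* the arms in $N(v)$. An oblivious adversary fixes losses $\ell_t\in[0,1]^n$ and oracle answers $w_t\in\arg\min_i\ell_{t,i}$ for all $t\in[T]$.

> **Protocol 1: Interaction with a budget $k\in\{0,\dots,T\}$**
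>
> For $t=1,\dots,T$:
> 1. If it has used fewer than $k$ queries, the learner may issue a query.
> 2. If it does, it is told $w_t$ and plays $v_t=w_t$. Otherwise it chooses $v_t\in[n]$.
> 3. It suffers $\ell_{t,v_t}$ and observes $\ell_{t,i}$ for all $i\in N(v_t)$.

The regret of an algorithm $\mathfrak A$ is

$$
R_{T,k}(\mathfrak A):=\mathbb E\Big[\sum_{t=1}^T\ell_{t,v_t}\Big]-\min_{b\in[n]}\sum_{t=1}^T\ell_{t,b},
$$

and $R^\star_{T,k}(G)$ denotes its minimax value. The *excess loss* of arm $i$ is $e_{t,i}:=\ell_{t,i}-\ell_{t,w_t}\in[0,1]$. Replacing losses by excess losses leaves the regret unchanged, and a query round has zero excess loss.

We set $L:=\lceil\log_2(4nT)\rceil$. All constants are absolute, and $C$ may change from line to line. Inside a minimum, a term with a zero denominator is $+\infty$. An empty maximum is $0$.

An arm is *looped* if it sees itself. It is *weak* if it is not looped and some other arm does not see it. The graph is *observable* if every arm is seen by some arm. It is *comparable* if, for all $i\ne j$, one of $i,j$ sees both $i$ and $j$. A set is *independent* if no member sees a different member. For observable graphs we use three parameters.

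- The *spread* of a nonempty set $I$ is $\sigma(I):=|I|/\max_{v\in[n]}|N(v)\cap I|$. It lies in $[1,|I|]$.
- The *weak domination number* $\delta$ is the least number of arms that together see all the weak arms.
- A *packing* is a set $P$ such that no arm sees two members of $P$. We let $\beta$ be the maximum, over packings with $|P|\ge2$, of the number of members of $P$ that are seen by no member of $P$.

With $\Phi$ as in Equation (1), the rate that we establish is

$$
\Lambda:=\begin{cases}
T&\text{if $G$ is not observable},\\
\min\{\sqrt T,\,T/k\}&\text{if $G$ is comparable},\\
\min\{T,\,\Phi\}&\text{otherwise}.
\end{cases}
$$

## 3 What Best-Action Queries Cannot Buy: The Lower Bound

As in Bacchiocchi et al. (2026), we want the oracle's answer to be uninformative and the gain from following it to be small. A general graph adds a difficulty: an arm that sees two good arms can cancel their shared noise. We therefore give each good arm some private noise, as much as the query budget allows.

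Fix a set $I$ of at least two arms and parameters $0\le q_i\le q\le1/8$ for $i\in I$. In each round, independently draw a uniform $W\in I$, a fair bit $Y$, and bits $\xi_i\sim\mathrm{Be}(q_i)$. Define

$$
y_i:=\begin{cases}Y&i=W,\\ \max\{Y,\xi_i\}&i\in I\setminus\{W\},\\ 1&i\notin I,\end{cases}
\qquad
\ell_i:=(1-q)\,y_i+q\,\mathbb I\{i\ne W\}.
\tag{2}
$$

For $q>0$, the arm $W$ is the unique best arm, so the oracle's tie-breaking rule plays no role. The law of $W$ does not depend on the $q_i$, and a query gains at most $2q$ in expectation.

Now change one parameter $q_b$ by $\Delta$. An arm that sees $b$ and no other member of $I$ collects information of order $\Delta^2$ per round. An arm that also sees a second member collects at most order $\Delta^2/q$. Taking $kq$ to be a small multiple of $T\Delta$ gives the following lemma.

**Lemma 3.1.** *Let $k\le T/1600$. Let $H$ be a nonempty set of arms, let $a\notin H$, and suppose that no member of $I:=H\cup\{a\}$ sees two members of $I$. Consider the fraction $|N(v)\cap H|/|H|$. Let $f_{\rm in}$ be its maximum over $v\in I$, let $f_{\rm pair}$ be its maximum over the arms that see at least two members of $I$, and let $f_{\rm all}$ be its maximum over all arms. Then*

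$$
R^\star_{T,k}(G)\ge\frac1{6400}\min\bigg\{T,\ \sqrt{\frac T{f_{\rm in}}},\ \frac T{\sqrt{kf_{\rm pair}}},\ \Big(\frac{T^2}{f_{\rm all}}\Big)^{1/3}\bigg\}.
$$

*Moreover, every graph satisfies $R^\star_{T,k}(G)=\Omega(\min\{\sqrt T,T/k\})$.*

The last claim is the lower bound of Russo et al. (2024), which our construction also recovers. The next lemma finds well-spread independent sets. We use it for both the lower and the upper bound.

**Lemma 3.2.** *Let $G$ be observable, let $X\subseteq[n]$, and let $0<m\le s$ with $1\le s\le|X|$. Suppose that each member of $X$ sees at most $|X|/s$ members of $X$, and that each arm sees at most $|X|/m$ of them. Then $X$ contains an independent set $I$ with $|I|\ge s/8$ and $\sigma(I)\ge m/(48L)$.*

Each term of Equation (1) comes from one choice of $(a,H)$ in Lemma 3.1. The proofs are in Appendix A.

**Theorem 3.3.** *For every graph $G$, every $T$, and every $k\le T/1600$,*

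$$
R^\star_{T,k}(G)=\Omega(\Lambda/L).
$$

*The bound holds for losses that are i.i.d. across rounds and have a unique best arm in every round.*

## 4 Best-Action Queries on an Arbitrary Graph

This section matches Theorem 3.3 with an efficient algorithm.

- Section 4.1 reduces the problem to a single round in which the excess losses are guessed in advance.
- Section 4.2 shows how to measure all the loss differences within a set of arms.
- Sections 4.3 and 4.4 solve the single-round problem for observable and for comparable graphs.
- Section 4.5 combines these results.

### 4.1 Paying for Variance With Queries

The learner queries in each round with probability

$$
\rho:=\frac k{2T}\ \text{ if }k\ge\sqrt T,\qquad\rho:=0\ \text{ otherwise}.
$$

This saves a $\rho$ fraction of its excess loss. The saving is linked to variance by the inequality

$$
(\ell_i-\ell_j)^2\le|e_i-e_j|\le e_i+e_j,
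\tag{3}
$$

which holds for every loss vector. Its right-hand side is *linear* in the excess losses. As a result, it suffices to design the exploration for a known vector of excess losses and then to mix the designs.

Fix a learning rate $\eta>0$ and a distribution $\mu$ on the arms. A *plan* consists of:

- probabilities $\pi_v$ of playing each arm $v$ without a query, with $\sum_v\pi_v=1-\rho$;
- a reference arm $a$ and estimates $z\in\mathbb R^n$ computed from the feedback of the round;
- an affine function $\Psi:\mathbb R^n\to\mathbb R$ whose gradient has Euclidean norm at most an absolute constant $C_0$.

For every loss vector and oracle answer, with excess losses $e$, a plan must satisfy

$$
|\eta z_b|\le1\quad\text{and}\quad\mathbb E[z_b]\le e_b-e_a\qquad\text{for all }b,
\tag{P1}
$$

$$
\sum_v\pi_ve_v-e_a-\sum_b\mu_b\,\mathbb E[z_b]+\eta\sum_b\mu_b\,\mathbb E[z_b^2]\le\Psi(e).
\tag{P2}
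$$

An *$(\eta,\varepsilon)$-planner* receives $\mu$ and a guess $g\in[0,1]^n$, and it returns a plan with $\Psi(g)\le\varepsilon$.

> **Algorithm 1: Exponential weights with mixed plans**
>
> Let $\mu_1$ be uniform and let $S:=\lceil C_0^2n/\varepsilon^2\rceil$. For $t=1,\dots,T$:
> 1. Set $g^1=0$. For $s=1,\dots,S$, call the planner on $(\mu_t,g^s)$ to obtain a plan with function $\Psi^s$. Let $g^{s+1}$ be the projection of $g^s+\frac{\sqrt n}{C_0\sqrt S}\nabla\Psi^s$ onto $[0,1]^n$.
> 2. Execute one of the $S$ plans, chosen uniformly at random, and compute its estimates $z_t$.
> 3. Set $\mu_{t+1,b}\propto\mu_{t,b}\exp(-\eta z_{t,b})$.
>
> If a query is drawn after the budget is exhausted, play arbitrarily from then on.

**Lemma 4.1.** *With an $(\eta,\varepsilon)$-planner, Algorithm 1 has regret at most $(\ln n)/\eta+2\varepsilon T+O(1)$.*

*Proof.* We first ignore the budget. Step 1 is online gradient ascent on a set of diameter $\sqrt n$, with gradients of norm at most $C_0$. Its regret is at most $C_0\sqrt{nS}$ (Zinkevich, 2003). Hence, for every $e\in[0,1]^n$,

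$$
\frac1S\sum_s\Psi^s(e)\le\frac1S\sum_s\Psi^s(g^s)+C_0\sqrt{n/S}\le2\varepsilon.
$$

Fix an arm $b$. By (P1) and (P2), each plan satisfies

$$
\sum_v\pi_ve_v-e_b\le\sum_v\pi_ve_v-e_a-\mathbb E[z_b]\le\Psi(e)+\mathbb E\Big[\sum_i\mu_i(z_i-\eta z_i^2)-z_b\Big].
$$

Averaging over the plans at $e=e_t$ gives

$$
\mathbb E[e_{t,v_t}-e_{t,b}]\le2\varepsilon+\mathbb E\Big[\sum_i\mu_{t,i}(z_{t,i}-\eta z_{t,i}^2)-z_{t,b}\Big].
\tag{4}
$$

Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$, the bracket is at most $\eta^{-1}\ln(\mu_{t+1,b}/\mu_{t,b})$. These terms sum to at most $(\ln n)/\eta$ on every sample path.

It remains to enforce the budget when $\rho>0$. The number of queries drawn is binomial with mean $k/2$, so it exceeds $k$ with probability at most $\exp(-k/6)$. This adds at most $T\exp(-\sqrt T/6)=O(1)$ to the regret. ∎

### 4.2 Measuring Loss Differences on a Graph

Fix a target regret $r\in[\sqrt T,T]$ and define

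$$
\varepsilon:=r/T,\qquad m_1:=T\varepsilon^2,\qquad m_2:=\max\{k\varepsilon^2,T\varepsilon^3\},\qquad m_3:=T\varepsilon^3.
$$

Then $m_1\ge\max\{1,m_2\}$, and $h(m)\le r$ holds exactly when $m\le m_2$.

Think of a set $U$ of near-optimal arms. The learner can afford to explore about $m_1$ members of $U$, since these are cheap to play. It can afford only $m_3$ arbitrary arms when they measure single losses. By Equation (3), queries raise this allowance to $m_2$ for arms that measure differences within $U$. The next lemma shows that these three allowances suffice.

**Lemma 4.2.** *Let $G$ be observable. There is a polynomial-time procedure that, given $U\subseteq[n]$, either fails or returns sets $D^{\rm in}\subseteq U$ and $D^{\rm pair},D^{\rm out}\subseteq[n]$ with*

$$
|D^{\rm in}|\le CL^2m_1,\qquad|D^{\rm pair}|\le CL^2m_2,\qquad|D^{\rm out}|\le m_3.
$$

*For all $a,b\in U$, it also expresses $\ell_b-\ell_a$, identically in $\ell$, as a sum of at most six terms. Each term is of one of two kinds:*

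- *a single loss $\pm\ell_i$, where $i$ is seen by an arm of $D^{\rm in}\cup D^{\rm out}$;*
- *a difference $\ell_i-\ell_j$, where $i,j\in U$ are both seen by one arm of $D^{\rm pair}$.*

*The procedure never fails if $r\ge\Phi$.*

The proof is in Appendix B. It first covers $U$ greedily. The differences measured by separate arms of $D^{\rm pair}$ must then be tied to a common baseline. For this, we choose one representative per such arm and link the representatives to a maximal packing among them. Only the members of this packing need an additional measurement of a single loss, which is how $\beta$ enters the rate.

### 4.3 A Planner for Observable Graphs

**Lemma 4.3.** *Let $G$ be observable, let $r$ and $\varepsilon$ be as in Section 4.2, and let $\eta:=1/(C_1L^3r)$ for a sufficiently large constant $C_1$. There is a polynomial-time $(\eta,\varepsilon)$-planner that succeeds whenever its calls to Lemma 4.2 succeed.*

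*Proof.* Given $g$, choose $a\in\arg\min_ig_i$ and set $\Delta_b:=g_b-g_a$. For $j=0,\dots,\lceil\log_2(1/\varepsilon)\rceil$, apply Lemma 4.2 to

$$
U_j:=\{b:\Delta_b\le2^j\varepsilon\}.
$$

There are at most $L$ such levels, and $2^j\varepsilon\le2$ at each of them.

*Probabilities.* For each $j$, spread probability $2^{-j}/(8L)$ evenly over $D_j^{\rm in}$, and probability $\varepsilon/(8L)$ evenly over each of $D^{\rm pair}_j$ and $D_j^{\rm out}$. Empty sets receive nothing. This uses total probability at most $3/8$, and we put the rest of $1-\rho$ on $a$. Since $D_j^{\rm in}\subseteq U_j$,

$$
\sum_v\pi_vg_v\le(1-\rho)g_a+3\varepsilon/8.
\tag{5}
$$

*Estimates.* For an arm $b$, let $j$ be the first level with $b\in U_j$, so that $2^j\varepsilon\le\varepsilon+2\Delta_b$. Take the expression of $\ell_b-\ell_a$ at level $j$. Estimate a term $\tau$ seen by $v$ with

$$
\tau\cdot\mathbb I\{v\text{ is played without a query}\}/\pi_v,
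$$

and let $z_b$ be the sum of these estimates. Then $\mathbb E[z_b]=e_b-e_a$, and $\mathbb E[z_b^2]\le6\sum_\tau\tau^2/\pi_v$. The size bounds of Lemma 4.2 give

$$
\frac1{\pi_v}\le CL^3r\cdot\begin{cases}
2^j\varepsilon&v\in D^{\rm in}_j,\\
\varepsilon&v\in D^{\rm out}_j,\\
\varepsilon&v\in D^{\rm pair}_j\text{ and }k\le r,\\
\rho&v\in D^{\rm pair}_j\text{ and }k>r.
\end{cases}
\tag{6}
$$

In the last case we used $k>r\ge\sqrt T$, which implies $m_2/\varepsilon=k\varepsilon=2\rho r$.

Bound $\tau^2$ by Equation (3) if $\tau$ is a difference and $k>r$, and by $1$ otherwise. This yields an affine function $V_b$ with $\mathbb E[z_b^2]\le V_b(e)$ for every loss vector. Since $g_i\le g_a+2^j\varepsilon$ on $U_j$,

$$
V_b(g)\le CL^3r\,(2^j\varepsilon+\rho g_a).
$$

For $C_1$ large enough, we obtain $|\eta z_b|\le1$ from Equation (6), and

$$
\eta V_b(g)\le\varepsilon/2+\Delta_b+\rho g_a.
\tag{7}
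$$

*The affine bound.* Define

$$
\Psi(e):=\sum_v\pi_ve_v-\sum_b\mu_be_b+\eta\sum_b\mu_bV_b(e).
$$

It satisfies (P2), and Equation (6) shows that its gradient has norm $O(1)$. By Equations (5) and (7),

$$
\Psi(g)\le(1-\rho)g_a+\frac{3\varepsilon}8-\sum_b\mu_b(g_a+\Delta_b)+\sum_b\mu_b\Big(\frac\varepsilon2+\Delta_b+\rho g_a\Big)\le\varepsilon.\qquad∎
$$

In the last display, the saving $\rho g_a$ from the queries cancels the variance of the measured differences. This is the adversarial counterpart of the cancellation found by Bacchiocchi et al. (2026).

### 4.4 A Planner for Comparable Graphs

To go below $\sqrt T$, the learner has to stop exploring groups of arms that have little weight. We optimistically treat such arms as having zero excess loss. This requires an estimate of the excess loss of the reference arm $a$. In a comparable graph, either $a$ sees the best arm of the round, or that arm sees $a$. The feedback of the query rounds, which Section 4.3 discards, covers the second case.

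**Lemma 4.4.** *Let $G$ be comparable and let $k\ge\sqrt T$. There is a polynomial-time $(\eta,\varepsilon)$-planner with $\eta=\rho/(1024L^2)$ and $\varepsilon=1/T$.*

The proof is in Appendix B.

### 4.5 The Final Regret Bound

**Theorem 4.5.** *There is an algorithm $\mathfrak A$ that takes only $G$, $T$ and $k\le T$ as input, uses $\mathrm{poly}(n,T)$ arithmetic operations per round, and satisfies*

$$
R_{T,k}(\mathfrak A)=O(L^4\Lambda)
$$

*on every loss sequence.*

*Proof.* The claim is trivial if $G$ is not observable. If $G$ is comparable and $k\ge\sqrt T$, Lemmas 4.1 and 4.4 give regret $O(L^3T/k)$.

In the remaining cases, run Algorithm 1 with the planner of Lemma 4.3, starting from $r=\sqrt T$. Whenever a call to Lemma 4.2 fails, double $r$, reset the weights to uniform, and plan the round again. If $r$ exceeds $T$, play arbitrarily. The query probability $\rho$ does not depend on $r$, and the algorithm never has to compute $\Phi$.

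We claim that the regret is $O(L^4\min\{T,\Phi\})$. This is trivial if $\Phi>T/2$. Otherwise, failures occur only while $r<\Phi$, so $r\le2\Phi\le T$ throughout. Equation (4) holds in every round, conditionally on the past, with the current parameters. Its first term sums to at most $4\Phi$. For each value of $r$, the brackets sum to at most $(\ln n)/\eta=O(L^4r)$ on every sample path. Summing over the geometric sequence of values of $r$, and adding $O(1)$ for the budget, proves the claim.

This settles the graphs that are not comparable. A comparable graph has $\delta=\beta=0$, and its nonempty independent sets are singletons. Hence $\Phi\le2\sqrt T$, which equals $2\Lambda$ when $k<\sqrt T$. ∎

Theorems 3.3 and 4.5 together give $R^\star_{T,k}(G)=\widetilde\Theta(\Lambda)$ for every graph, every horizon, and every $k\le T/1600$. We have not optimized the logarithmic factors, and we do not claim a matching lower bound for larger budgets.

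## A Omitted Proofs of Section 3

### Proof of Lemma 3.1

Fix $0<\Delta\le1/32$ and set $q:=\min\{1/8,\,T\Delta/(400k)\}$. Since $k\le T/1600$, we have

$$
\Delta\le\frac q4,\qquad2qk\le\frac{T\Delta}{200},\qquad\frac1q\le8+\frac{400k}{T\Delta}.
\tag{8}
$$

We use the losses in Equation (2). The instance $\nu_0$ has $q_a=q-\Delta$ and $q_i=q$ for $i\in H$. For $b\in H$, the instance $\nu_b$ differs from $\nu_0$ only in having $q_b=q-2\Delta$. We reveal $W$ to the learner after every round, which can only help it.

**Gaps.** An arm $i\in I$ has mean excess loss

$$
\Big(1-\frac1{|I|}\Big)\Big(\frac{(1-q)q_i}2+q\Big)\le2q\le\frac14.
$$

An arm outside $I$ has mean excess loss at least $1/2$. Under $\nu_0$, arm $a$ is therefore optimal, every other arm has gap at least $\Delta/5$, and the arms outside $I$ have gap at least $1/4$. Under $\nu_b$, arm $b$ is optimal and $a$ has gap at least $\Delta/5$.

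**Small regret forces the instances apart.** Suppose that an algorithm has expected regret at most $T\Delta/200$ against the optimal arm in each instance. The decision to query is independent of the current losses, so each query contributes at least $-2q$ in expectation. By Equation (8), the expected sum of the gaps over the rounds without queries is at most $T\Delta/100$ in each instance.

Let $\mathcal E$ be the event that $a$ is played in at least $T/2$ rounds without queries. Outside $\mathcal E$, other arms are played in at least $T/2-k\ge T/4$ such rounds. Markov's inequality gives $\mathbb P_0(\mathcal E^c)\le1/5$ and $\mathbb P_b(\mathcal E)\le1/10$. By Pinsker's inequality,

$$
D_{\rm KL}(\mathbb P_0\|\mathbb P_b)\ge2(0.7)^2=0.98\qquad\text{for all }b\in H.
\tag{9}
$$

Moreover, under $\nu_0$ the expected number of plays outside $I$ is at most $T\Delta/25$.

**Information in one round.** The variable $W$ has the same law in all instances. Condition on the past, the learner's randomness, and the current $W$. The played arm $v$ is then determined, whether or not the learner queries. We use $D_{\rm KL}(\mathrm{Be}(p)\|\mathrm{Be}(p'))\le(p-p')^2/(p'(1-p'))$ and distinguish three cases.

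- If $v$ does not see $b$, or if $W=b$, the observation has the same law under $\nu_0$ and $\nu_b$.
- Otherwise, if $b$ is the only member of $I$ that $v$ sees, the observation is a bit of mean $(1+q_b)/2$. The divergence is at most $5\Delta^2$.
- In every case, data processing bounds the divergence by $D_{\rm KL}(\mathrm{Be}(q)\|\mathrm{Be}(q-2\Delta))\le10\Delta^2/q$.

**Conclusion.** Average over $b\in H$. A round with $v\in I$ contributes at most $5\Delta^2f_{\rm in}$, and this includes all the query rounds. A round with $v\notin I$ contributes at most $5\Delta^2f_{\rm all}+10\Delta^2f_{\rm pair}/q$. The chain rule, Equation (8), and $f_{\rm pair}\le f_{\rm all}$ give

$$
\begin{aligned}
\frac1{|H|}\sum_{b\in H}D_{\rm KL}(\mathbb P_0\|\mathbb P_b)
&\le5T\Delta^2f_{\rm in}+\frac{T\Delta}{25}\Big(5\Delta^2f_{\rm all}+\frac{10\Delta^2f_{\rm pair}}q\Big)\\
&\le5T\Delta^2f_{\rm in}+4T\Delta^3f_{\rm all}+160k\Delta^2f_{\rm pair}.
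\end{aligned}
$$

Choose $\Delta$ so that $32T\Delta$ equals the minimum in the statement. The right-hand side is then below $0.2$, which contradicts Equation (9). Some instance therefore forces regret at least $T\Delta/200$, as claimed.

For the last claim, let $I$ be any pair of arms. The derivation of Equation (9) did not use the graph. The third case above gives

$$
D_{\rm KL}(\mathbb P_0\|\mathbb P_b)\le10T\Delta^2/q\le80T\Delta^2+4000k\Delta.
$$

For $T\Delta=10^{-4}\min\{\sqrt T,T/k\}$, this is below $1/2$, again contradicting Equation (9). ∎

### Proof of Lemma 3.2

Keep each member of $X$ independently with probability $p:=s/(2|X|)$. The expected number of kept arms is $s/2$. The expected number of arcs between distinct kept arms is at most $p^2|X|^2/s=s/4$. Deleting one endpoint of each such arc leaves an independent set $I$ with $\mathbb E|I|\ge s/4$.

The number of kept arms seen by a fixed arm is binomial, with mean at most $s/(2m)$. A binomial variable reaches a level $x$ that is at least six times its mean with probability at most $2^{-x}$. Take $x:=6Ls/m\ge6L$, and let $\mathcal G$ be the event that every arm sees fewer than $x$ kept arms. Then $\mathbb P(\mathcal G^c)\le n2^{-6L}\le1/(8n)$, so

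$$
\mathbb E\big[|I|\,\mathbb I\{\mathcal G\}\big]\ge s/4-1/8\ge s/8.
$$

Some outcome in $\mathcal G$ thus has $|I|\ge s/8$, and for it $\sigma(I)\ge s/(8x)=m/(48L)$. ∎

### Proof of Theorem 3.3

If some arm $b$ is seen by no arm, apply Lemma 3.1 with $H=\{b\}$ and any $a\ne b$. All three fractions vanish, so the regret is $\Omega(T)$. If $G$ is comparable, use the last claim of that lemma. In the remaining case, we bound the regret from below by each of the four terms of $\Phi$, capped at $T$.

**The term $\sqrt T$.** There are arms $a\ne b$ such that neither sees both. Take $H=\{b\}$. All three fractions are at most $1$, and the lemma gives $\Omega(\sqrt T)$.

**Independent sets of looped arms.** Singletons contribute at most $\sqrt T$. If $|I|\ge2$, choose any $a\in I$ and let $H=I\setminus\{a\}$. Then $f_{\rm in}\le2/|I|$ and $f_{\rm pair}\le f_{\rm all}\le2/\sigma(I)$. The lemma gives $\Omega(\min\{T,\sqrt{|I|T},h(\sigma(I))\})$.

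**The term $h(\delta)$.** Suppose that $\delta\ge1$. Take a weak arm $b$ and an arm $a\ne b$ that does not see it. With $H=\{b\}$ we have $f_{\rm in}=0$, and the lemma gives $\Omega(h(1))$. Since $h(cm)\le\sqrt c\,h(m)$ for $c\ge1$, this is $\Omega(h(\delta)/L)$ when $\delta<192L^2$.

Otherwise, let $m:=\delta/(2L)$ and start with $X$ equal to the set of weak arms. While $X$ is nonempty and some arm sees at least $|X|/m$ of its members, remove those members. This takes at most $m\ln n+1\le mL<\delta$ steps, so it ends with $X$ nonempty. Every arm then sees fewer than $|X|/m$ members of $X$, and observability implies $|X|>m$.

Lemma 3.2 with $s=m$ gives an independent set $I$ of weak arms with $\sigma(I)\ge\delta/(96L^2)\ge2$. Choose $a\in I$ and $H=I\setminus\{a\}$. Then $f_{\rm in}=0$ and $f_{\rm all}\le2/\sigma(I)$, so the regret is $\Omega(\min\{T,h(\delta)/L\})$.

**The packing term.** Suppose that $\beta\ge1$. Let $P$ attain $\beta$, and let $P_0$ be the set of its members that no member of $P$ sees. Choose $a\in P\setminus P_0$ if possible, and any $a\in P$ otherwise. The set $H:=P_0\setminus\{a\}$ has at least $\beta/2$ members. We have $f_{\rm in}=f_{\rm pair}=0$ and $f_{\rm all}\le2/\beta$, so the regret is $\Omega(\min\{T,\beta^{1/3}T^{2/3}\})$. ∎

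## B Omitted Proofs of Section 4

### Proof of Lemma 4.2

If $|U|\le1$, return empty sets. Otherwise, start from empty sets and proceed in four steps.

**Step 1: covering the looped arms.** Let $s:=49Lm_1$ and $m:=49Lm_2$, so that $m\le s$. Let $X$ be the set of looped members of $U$. While $X$ is nonempty, apply the first available rule.

- If some arm $v$ sees at least $|X|/m$ members of $X$, add $v$ to $D^{\rm pair}$ and remove $N(v)$ from $X$.
- If some $v\in X$ sees at least $|X|/s$ members of $X$, add $v$ to $D^{\rm in}$ and remove $N(v)$ from $X$.
- Otherwise, fail.

The first rule is never available if $m<1$, and it is used at most $m\ln n+1\le mL$ times if $m\ge1$. The second rule is used at most $sL$ times.

Suppose that this step fails. Each member of $X$ sees itself, so $|X|>s$. Lemma 3.2 then gives an independent set $I$ of looped arms with $|I|>m_1$ and $\sigma(I)>m_2$. Both $\sqrt{|I|T}$ and $h(\sigma(I))$ exceed $r$, and hence $\Phi>r$.

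**Step 2: covering the other arms.** Cover the weak members of $U$ by greedy set cover, which uses at most $\delta(1+\ln n)\le\delta L$ arms. Fail if it uses more than $m_2L$ arms. This can happen only if $\delta>m_2$, in which case $\Phi>r$. Otherwise, add the chosen arms to $D^{\rm pair}$.

Every remaining member of $U$ is seen by all the other arms, so adding two distinct members of $U$ to $D^{\rm in}$ covers them. Now every member of $U$ is seen by an arm of $D^{\rm in}\cup D^{\rm pair}$.

**Step 3: linking to a packing.** For each $v\in D^{\rm pair}$, choose a *representative* in $N(v)\cap U$. List the representatives. If some member of $U$ is seen by a member of $U$, choose one such arm $u$ and put it at the front of the list. Delete later repetitions.

Scan the list, and put an arm in $P$ unless some arm sees it together with an arm already in $P$. The resulting set $P\subseteq U$ is a packing, and it contains $u$ whenever $u$ exists. For each rejected representative, add to $D^{\rm pair}$ an arm that sees it together with a member of $P$. This at most doubles $D^{\rm pair}$. Hence $|D^{\rm pair}|\le CL^2m_2$ and $|P|\le CL^2m_2+1$.

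**Step 4: measuring the packing.** For each member of $P$ that is seen by a member of $U$, add one such observer to $D^{\rm in}$. Since $m_1\ge\max\{1,m_2\}$, we still have $|D^{\rm in}|\le CL^2m_1$.

If $|P|\ge2$, at most $\beta$ members of $P$ remain. Add one observer of each to $D^{\rm out}$, and fail if $|D^{\rm out}|>m_3$. Failure implies $\beta>m_3$, and hence $\Phi>r$.

**The decomposition.** If $b\in U$ is seen by an arm of $D^{\rm in}$, then $\ell_b$ is itself an admissible term. Otherwise, $b$ is seen by an arm placed in $D^{\rm pair}$ in Step 1 or 2. Let $i$ be that arm's representative. Let $c=i$ if $i\in P$, and otherwise let $c$ be the member of $P$ linked to $i$. Then

$$
\ell_b=(\ell_b-\ell_i)+(\ell_i-\ell_c)+\ell_c.
$$

Each of the two differences is admissible or identically zero. The term $\ell_c$ is admissible unless $P=\{c\}$ and no member of $U$ sees $c$.

In that exceptional case $u$ does not exist, so $D^{\rm in}$ sees no member of $U$. Every member of $U$ then has an expression with the same last term $\ell_c$, which cancels in $\ell_b-\ell_a$. In all cases, $\ell_b-\ell_a$ is a sum of at most six admissible terms. ∎

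### Proof of Lemma 4.4

Given $(\mu,g)$, choose $a\in\arg\min_ig_i$ and set $\Delta_b:=g_b-g_a$. Partition the arms into at most $L$ groups,

$$
B_0:=\{b:\Delta_b\le\varepsilon\},\qquad B_j:=\{b:2^{j-1}\varepsilon<\Delta_b\le2^j\varepsilon\}\quad(j\ge1).
$$

Let $\lambda_j:=\mu(B_j)$. A group and its arms are *heavy* if $\lambda_j\ge\rho/(8L)$, and *light* otherwise. The light arms have total weight $\lambda_{\rm light}\le\rho/8$. With $\Gamma:=\sum_{b\text{ heavy}}\mu_b\Delta_b$, we have

$$
\sum_{j\text{ heavy}}\lambda_j2^j\varepsilon\le\varepsilon+2\Gamma.
\tag{10}
$$

**Probabilities.** Say that $c$ *handles* $b$ if $c=b$, or if $c$ sees both $c$ and $b$. By comparability and averaging, every nonempty set has a member that handles at least half of the set. A greedy choice therefore gives, for each heavy group, a set $D_j\subseteq B_j$ of at most $L$ arms that together handle $B_j$.

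Give each arm of $D_j$ probability $\lambda_j/(4L)$, and put the rest of $1-\rho$ on $a$. Then $\pi_a\ge1/4$. By Equation (10),

$$
\sum_v\pi_vg_v-g_a\le-\rho g_a+(\varepsilon+2\Gamma)/4.
\tag{11}
$$

**Heavy arms.** Let $b\in B_j$ be handled by $c\in D_j$, and write

$$
\ell_b-\ell_a=(\ell_b-\ell_c)+(\ell_c-\ell_a).
$$

Discard any term that is identically zero. The first difference is seen by $c$, and the second by $c$ or by $a$. Both arms have probability at least $\lambda_j/(4L)$. Importance weighting, as in Lemma 4.3, gives an estimate with $\mathbb E[z_b]=e_b-e_a$ and $|z_b|\le8L/\lambda_j\le1/\eta$. By Equation (3), $\mathbb E[z_b^2]\le V_b(e)$ for a linear function $V_b$ with

$$
V_b(g)\le32L(g_a+2^j\varepsilon)/\lambda_j.
$$

Using $1\le8L\lambda_j/\rho$ and Equation (10), we obtain

$$
\sum_{b\text{ heavy}}\mu_bV_b(g)\le32L^2g_a+\frac{256L^2}\rho(\varepsilon+2\Gamma).
\tag{12}
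$$

**Light arms.** Let $w$ be the oracle's answer. Set $x:=\ell_a-\min_{i\in N(a)}\ell_i$ if $a$ is looped, and $x:=0$ otherwise. Set $x':=\ell_a-\ell_w$ if $w$ sees both $a$ and $w$, and $x':=0$ otherwise.

Both numbers lie in $[0,e_a]$. If $w=a$, then $e_a=0$. If $w\ne a$, comparability makes at least one of them equal to $e_a$. Thus $e_a\le x+x'\le2e_a$. For every light arm $b$, define

$$
z_b:=-\frac x{\pi_a}\,\mathbb I\{a\text{ is played without a query}\}-\frac{x'}\rho\,\mathbb I\{\text{a query is issued}\}.
$$

This can be computed from the feedback, and $|\eta z_b|\le1$. It satisfies

$$
-2e_a\le\mathbb E[z_b]\le-e_a\le e_b-e_a,\qquad\mathbb E[z_b^2]\le(4+1/\rho)\,e_a\le3e_a/\rho=:V_b(e).
$$

Hence (P1) holds for all arms.

**The affine bound.** Define

$$
\Psi(e):=\sum_v\pi_ve_v-e_a-\sum_{b\text{ heavy}}\mu_b(e_b-e_a)+2\lambda_{\rm light}\,e_a+\eta\sum_b\mu_bV_b(e).
$$

It satisfies (P2). Its gradient has norm $O(1)$, because the coefficients of each $V_b$ are nonnegative and sum to at most $256L^2/\rho\le1/\eta$. The light arms contribute at most $g_a$ to $\sum_b\mu_bV_b(g)$. Equations (11) and (12), with $\eta=\rho/(1024L^2)$, now give

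$$
\Psi(g)\le-\rho g_a+\frac{\varepsilon+2\Gamma}4-\Gamma+\frac{\rho g_a}4+\frac{33\rho g_a}{1024}+\frac{\varepsilon+2\Gamma}4\le\varepsilon.\qquad∎
$$
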